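# On the stabilizability margin of persistently excited linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-input systems $\dot x=Ax+\alpha(t)bu$ of dimension $n\ge2$, where $(A,b)$ is controllable and the unknown signal $\alpha(t)\in[0,1]$ has mean at least $\rho$ on every interval of length $T$. Chitour and Sigalotti showed that one constant linear feedback stabilizes such a system for all these signals if the spectrum of $A$ lies in the closed left half-plane. We ask how far this half-plane can be moved to the right. It can always be moved by $(c\rho)^{2n-2}/T$. For $\rho$ below an absolute constant, it cannot be moved by more than $(C\rho)^{2n-2}/T$. Here $c$ and $C$ are absolute constants. For every fixed $\rho<1$, the admissible shift is exponentially small in $n$ as $n\to\infty$. The upper bounds come from a skew-symmetric matrix with equally spaced eigenvalues. In both ranges, its best rate of convergence over all constant gains is $\tan^{2n-2}(\pi\rho/4)/T$, up to a power of $n$.

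## 1. Introduction

In [6], Chitour and Sigalotti studied the control system
$$\dot x=Ax+\alpha(t)bu,\qquad x\in\mathbf R^n,\quad u\in\mathbf R,\tag{1}$$
where $(A,b)$ is controllable and $\alpha$ is *persistently exciting* (PE). This means that $\alpha$ belongs to the class $\mathcal G(T,\mu)$ of measurable functions with values in $[0,1]$ such that
$$\int_t^{t+T}\alpha\ge\mu\qquad\text{for all }t\ge0.\tag{2}$$
We write $\rho=\mu/T\in(0,1]$. A gain $K$ is a $(T,\mu)$-stabilizer if the feedback $u=-K^Tx$ makes (1) exponentially stable, uniformly over this class.

We first recall what is known. Stabilizers were constructed in [2] for neutrally stable matrices and for the double integrator. Theorem 3.2 of [6] provides one whenever all eigenvalues of $A$ have non-positive real part. Its proof is by compactness and gives no rate. The same paper shows that arbitrary rates are possible when $\rho$ exceeds a threshold $\rho_n^*<1$. It also shows that, for $n=2$ and small $\rho$, a sufficiently large shift $A+\lambda\,\mathrm{Id}$ has no stabilizer [6, Propositions 4.4 and 4.5]. Later work obtained arbitrary rates in the plane for signals with a bounded Lipschitz constant [5], and related rates of convergence and divergence by time reversal [3]. Worst-case rates under persistent excitation are estimated in [4] for degenerate gradient flows, where there is no drift and no gain to choose.

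These results leave open how much the spectral hypothesis of [6, Theorem 3.2] can be relaxed. Let $\mathrm{SM}_n(\rho)$ be the largest number such that every controllable pair of dimension $n$ whose eigenvalues have real part less than $\mathrm{SM}_n(\rho)/T$ admits a $(T,\rho T)$-stabilizer. We call it the *stabilizability margin*. Since the imaginary parts of the eigenvalues are unrestricted, even its positivity requires an estimate that is uniform in $A$.

Our first result (Theorem 3.2) is the bound
$$\mathrm{SM}_n(\rho)\ge(c\rho)^{2n-2}\qquad(n\ge2,\ 0<\rho\le1),$$
obtained with an explicit gain. The main result (Theorem 4.1 and Corollary 4.7) is an example showing that, for small $\rho$, only the absolute constant $c$ can be improved. It gives
$$\mathrm{SM}_n(\rho)\le(C\rho)^{2n-2}\qquad(n\ge2,\ 0<\rho\le\rho_0),$$
with $C$ and $\rho_0$ absolute, and
$$\limsup_{n\to\infty}\mathrm{SM}_n(\rho)^{1/n}\le\tan^2\frac{\pi\rho}4<1\qquad(0<\rho<1).$$
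Thus, even if the actuator works 99% of the time, an instability that is exponentially small in the dimension can defeat every constant linear feedback. In particular $\rho_n^*\to1$, which determines the limit of the thresholds in Open problem 2 of [6].

A few words on the proofs are in order. In the example the free motion is periodic, and the input acts very weakly on one direction during a fixed part of each period. This alone does not bound the rate, because the system remains controllable and $K$ may be arbitrarily large. Most of the work therefore goes into restricting $K$. We insert arbitrary signals between long admissible stretches, which shows that a gain with a good rate allows only limited growth under *all* signals. We deduce that such a gain is almost passive on the active part of the period. An energy estimate then shows that the weakness of the input is paid for twice, which explains the exponent $2n-2$.

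Several ingredients come from earlier work. The gain in Section 3 is a multiple of the low-gain feedback of Zhou, Duan and Lin [11]. Comparing closed-loop and free outputs on a window is a classical device in adaptive control [1]. We use the Remez-type inequalities of Nazarov [7] and of Tikhonov and Yuditskii [10], and the norm construction of Rota and Strang [8]. Closing a signal into a periodic PE signal is an idea used in [6, 3]; here we need a version that is uniform in $K$.

Section 2 contains the definitions and the inequalities for exponential sums. The lower bound on the margin is proved in Section 3, and the example is analyzed in Section 4. Section 5 lists some remaining questions.

## 2. Notations and definitions

Throughout, $n\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. We write $\sigma(M)$ for the spectrum of a matrix $M$ and $\operatorname{spr}(M)$ for its spectral radius. For functions on $[0,\ell]$ we set $\|f\|_\ell=\sup_{[0,\ell]}|f|$ and $(g*u)(t)=\int_0^tg(t-t')u(t')\,dt'$.

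A *signal* is any measurable function with values in $[0,1]$. Given $A$, $b$, $K$ and a signal $\alpha$, let $\Phi_\alpha(t)$ be the fundamental matrix of $\dot x=(A-\alpha bK^T)x$ with $\Phi_\alpha(0)=\mathrm{Id}$.

**Definition 2.1 (Rates of convergence [6]).** For a controllable pair $(A,b)$, set
$$\mathrm{rc}(A,b,T,\mu,K)=-\sup_{\alpha\in\mathcal G(T,\mu)}\limsup_{t\to\infty}\frac{\log\|\Phi_\alpha(t)\|}t,\qquad \mathrm{RC}(A,T,\mu)=\sup_{K\in\mathbf R^n}\mathrm{rc}(A,b,T,\mu,K).$$

The number $\mathrm{RC}$ does not depend on $b$, and $K$ is a $(T,\mu)$-stabilizer exactly when $\mathrm{rc}>0$ [3, Section 2.2]. Shifting the spectrum and rescaling time give
$$\mathrm{RC}(A+\lambda\,\mathrm{Id},T,\mu)=\mathrm{RC}(A,T,\mu)-\lambda,\qquad \mathrm{RC}(TA,1,\rho)=T\,\mathrm{RC}(A,T,\rho T).\tag{3}$$
Hence the next definition agrees with the one in the introduction.

**Definition 2.2 (Stabilizability margin).** $\mathrm{SM}_n(\rho)$ is the infimum, possibly $+\infty$, of $\mathrm{RC}(A,1,\rho)$ over all controllable pairs of dimension $n$ with $\Re\,\sigma(A)\subset(-\infty,0]$.

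Put $\tau(\rho)=\tan(\pi\rho/4)$. On $(0,1]$ we have $1\le\rho\tau'(\rho)/\tau(\rho)\le\pi/2$. Therefore $\tau(\rho)/\rho$ is non-decreasing and
$$\rho/2\le\tau(\rho)\le\rho,\qquad \tau(\rho')\le(\rho'/\rho)^2\tau(\rho)\quad\text{for }\rho\le\rho'\le1.\tag{4}$$
Let
$$\omega_j=\pi(2j-n-1),\qquad j=1,\dots,n,$$
and let $\mathcal T_n$ be the complex span of the functions $e^{i\omega_jt}$. The set of these frequencies is symmetric about $0$, and $|f|$ is $1$-periodic for $f\in\mathcal T_n$.

**Lemma 2.3.** *Let $E\subset[0,1]$ have measure $|E|>0$, and let $0<\ell\le1$.*

1. *There is an absolute constant $C_0\ge1$ with the following property. If $A$ has size at most $n$, $\Re\,\sigma(A)\subset[-1,1]$ and $f(t)=v^Te^{tA}x$, then $\|f\|_1\le(C_0/|E|)^{n-1}\sup_E|f|$.*
2. *If $f\in\mathcal T_n$, then $\|f\|_1\le\tau(|E|)^{1-n}\sup_E|f|$.*
3. *If $f\in\mathcal T_n$, then $\ell\|f'\|_\ell\le Cn^3\|f\|_\ell$.*
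4. *There exists $\varphi=\sum_j\varphi_je^{-i\omega_jt}$ with $\|\varphi\|_\ell=1$ and $\max_j|\varphi_j|\ge\tau(\ell)^{1-n}/(2n)$.*

*Proof.* Nazarov's inequality [7] states that $f=\sum_{j=1}^nc_je^{\lambda_jt}$ satisfies
$$\|f\|_1\le e^{\max_j|\Re\lambda_j|}(C/|E|)^{n-1}\sup_E|f|.$$
Point 1 follows, since matrices with simple spectrum are dense.

Let $\mathsf T_{n-1}$ be the Chebyshev polynomial of degree $n-1$. By [10, Theorem 1.2], a polynomial of degree at most $n-1$ that is bounded by $1$ on a subset of the unit circle of measure $2\pi m$ is bounded on the whole circle by
$$\mathsf T_{n-1}\big(1/\sin(\pi m/2)\big)=\tfrac12\big(\tau(m)^{n-1}+\tau(m)^{1-n}\big).$$
This proves point 2. For point 4, take $\varphi(t)=\mathsf T_{n-1}\big(\sin(\pi(t-\ell/2))/\sin(\pi\ell/2)\big)$. Its maximum modulus on $\mathbf R$ is at least $\tau(\ell)^{1-n}/2$.

For point 3, consider a subinterval of $[0,\ell]$ of length $\ell/(2n)$, with center $t_0$. On it, $f(t_0+t)=\cos^{n-1}(\pi t)\Psi(\tan\pi t)$, where $\Psi$ is a polynomial of degree less than $n$ and $\cos^{n-1}(\pi t)\ge1/2$. Markov's inequality for $\Psi$ gives the claim. ∎

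## 3. A uniform rate for spectra in the closed left half-plane

The following proposition turns a Remez-type inequality into a rate of convergence.

**Proposition 3.1.** *Let $\rho\in(0,1]$, and let $R:(0,1]\to[1,\infty)$ be such that $mR(m)^2$ is non-increasing. Set*
$$\Lambda(m)=\sqrt n\,R\big((1-1/n)m\big),\qquad \gamma=\frac1{100\,n\,\Lambda(\rho)^2}.$$
*Let $(A,b)$ be a controllable pair of dimension at most $n$ with $\Re\,\sigma(A)\subset[-\gamma,0]$. Assume that $\|f\|_1\le R(|E|)\sup_E|f|$ for every $f(t)=v^Te^{tA}x$ and every $E\subset[0,1]$ of positive measure. Then $\mathrm{rc}(A,b,1,\rho,K)\ge2\gamma$ for*
$$K=\frac{Pb}{\rho\,b^TPb},\qquad P^{-1}=\int_0^\infty e^{-4\gamma t}e^{-tA}bb^Te^{-tA^T}dt.$$

*Proof.* The matrix $P$ is positive definite and satisfies
$$A^TP+PA=-4\gamma P+Pbb^TP.$$
Multiplying by $P^{-1}$ and taking traces gives $h:=b^TPb\le4\gamma n\le1$. Put $V=x^TPx$, $y=b^TPx$ and $k=1/(\rho h)$. Then $y^2\le hV$, and along closed-loop trajectories
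$$\dot V=-4\gamma V+(1-2k\alpha)y^2.\tag{5}$$
Taking $\alpha=0$ and $x(0)=b$ shows that $g(t)=b^TPe^{tA}b$ satisfies $\|g\|_1\le he^{h/2}\le2h$.

Now let $\alpha\in\mathcal G(1,\rho)$ and set
$$m=\int_0^1\alpha\ge\rho,\qquad I^2=\int_0^1\alpha y^2,\qquad f(t)=b^TPe^{tA}x(0).$$
With $m'=(1-1/n)m$, the hypothesis shows that the set where $|f|<\|f\|_1/R(m')$ has measure at most $m'$. Hence
$$\int_0^1\alpha f^2\ge(m-m')\frac{\|f\|_1^2}{R(m')^2}=\frac{m\|f\|_1^2}{\Lambda(m)^2}.$$
Since $y=f-k\,g*(\alpha y)$, we have $\|y-f\|_1\le2\sqrt m\,I/\rho$. It follows that $(\int_0^1\alpha f^2)^{1/2}\le3mI/\rho$, and then that
$$\|y\|_1^2\le\frac{25\,m\Lambda(m)^2}{\rho^2}I^2\le\frac{25\Lambda(\rho)^2}\rho I^2\le kI^2.$$
By (5) and $e^{4\gamma}\le2$,
$$e^{4\gamma}V(1)-V(0)\le2\|y\|_1^2-2kI^2\le0.$$
The same estimate holds on each later interval of length one. ∎

**Theorem 3.2.** *There is an absolute constant $c>0$ such that $\mathrm{SM}_n(\rho)\ge(c\rho)^{2n-2}$ for all $n\ge2$ and $\rho\in(0,1]$.*

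*Proof.* Take $R(m)=(C_0/m)^{n-1}$, so that
$$\gamma\ge\frac{(\rho/C_0)^{2n-2}}{100e^2n^2}\ge(c\rho)^{2n-2}.$$
Given a controllable pair with $\Re\,\sigma(A)\subset(-\infty,0]$, choose coordinates in which $A=\operatorname{diag}(A',A'')$, with $\Re\,\sigma(A')\subset(-\infty,-\gamma)$ and $\Re\,\sigma(A'')\subset[-\gamma,0]$. If the second block is absent, take $K=0$. Otherwise, apply Proposition 3.1 and point 1 of Lemma 2.3 to that block. Its state and the input then decay at rate $2\gamma$. By variation of constants, the state of the first block decays at rate at least $\gamma$. ∎

## 4. Maximal rate of convergence for equally spaced frequencies

Let $A_n$ be a real skew-symmetric matrix with eigenvalues $i\omega_1,\dots,i\omega_n$. These are simple, so we can fix $b$ with $(A_n,b)$ controllable.

**Theorem 4.1.** *There exist absolute constants $c,C_*,\rho_0>0$ and $q\in\mathbf N$, and for each $\bar\rho\in(0,1)$ an integer $n_0(\bar\rho)$, such that*
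$$c\,n^{-2}\,\tau(\rho)^{2n-2}\le\mathrm{RC}(n^{2q}A_n,1,\rho)\le n^{C_*}\,\tau(\rho)^{2n-2}$$
*whenever $n\ge2$ and $0<\rho\le\rho_0$, or $n\ge n_0(\bar\rho)$ and $0<\rho\le\bar\rho$.*

The lower bound follows from Section 3. The map $t\mapsto n^{2q}t \bmod 1$ does not decrease the measure of subsets of $[0,1]$. By point 2 of Lemma 2.3, Proposition 3.1 therefore applies with $R=\tau^{1-n}$, and (4) gives $\gamma\ge\tau(\rho)^{2n-2}/(100e^4n^2)$.

The rest of the section proves the upper bound. We write $X\lesssim Y$ for $X\le n^CY$. Since $n\ge2$, this notation absorbs absolute factors.

### 4.1 Dissipation on one window

Along a closed-loop trajectory, the output $y=K^Tx$ and the effective input $u=-\alpha K^Tx$ satisfy
$$y=f+g*u,\qquad u=-\alpha y,\tag{6}$$
where $f(t)=K^Te^{tA_n}x(0)$ and $g(t)=K^Te^{tA_n}b$. We allow complex initial conditions, and we set $U(t)=\int_0^tu$.

The next lemma treats kernels $g$ that are close to positive definite ones. Its constants do not depend on the size of $g(0)$.

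**Lemma 4.2.** *There is an absolute constant $p$ with the following property. Let $0<\ell\le1$, let $g$ be real and smooth on $[0,\ell]$ with $\kappa=g(0)>0$, and put $\Theta=\kappa+1/\ell$. Assume that*
$$\ell^k\|(g-g_0)^{(k)}\|_\ell\le n^{-p}\Theta,\qquad k=0,1,2,3,\tag{7}$$
*where $g_0$ is a combination, with non-negative coefficients, of functions $\cos\omega t$ with $|\omega|\le\pi n$. Then there is a signal $\alpha$ on $[0,\ell]$ with $\int_0^\ell\alpha\ge\ell n/(n+1)$ such that, for every $f\in\mathcal T_n$, the solution of (6) satisfies*
$$-\Re\int_0^\ell\bar uf\ \ge\ n^{-p}\big(\Theta\|U\|_\ell^2+\Theta^{-1}\|f\|_\ell^2\big).\tag{8}$$

*Proof.* Replace each function $F\in\{f,g,g_0,y,u\}$ by $\ell F(\ell\,\cdot)$. This preserves (6) and multiplies $\kappa$, $\Theta$ and both sides of (8) by $\ell$. We may thus work on $[0,1]$ with $\Theta=\kappa+1$, and we omit the index of the norm. The function $g_1=g-g_0$ now satisfies $\|g_1^{(k)}\|\le n^{-p}\Theta$ for $k\le3$.

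We have $\|g_0^{(k)}\|\le(\pi n)^kg_0(0)\le2(\pi n)^k\Theta$. Together with point 3 of Lemma 2.3, this gives an integer $B=n^C$, with $C$ large and independent of $p$, such that
$$\|g^{(k)}\|\le B\Theta\quad(k\le3),\qquad \|f^{(k)}\|\le B\|f\|\quad(k\le2).$$

Let $\mathcal D=\int_0^1\alpha|y|^2$. By (6),
$$-\Re\int_0^1\bar uf=\mathcal D+\Re\int_0^1\bar u\,(g_0*u)+\Re\int_0^1\bar u\,(g_1*u).$$
The middle term equals $\frac12\iint g_0(t-t')\bar u(t)u(t')\,dt\,dt'$, which is non-negative. In the last term, write $g_1*u=g_1(0)U+g_1'*U$ and integrate by parts. Its modulus is then seen to be at most $4n^{-p}\Theta\|U\|^2$.

It therefore suffices to find $\alpha$ such that, whenever $n^{-p}\le B^{-3}$,
$$\Theta\|U\|^2+\Theta^{-1}\|f\|^2\le B^C\mathcal D,\tag{9}$$
with $C$ independent of $p$. The lemma then follows by taking $p$ large. We shall use the identity $y=f+\kappa U+g'*U$.

**The case $\kappa\le B^8$.** Take $\alpha\equiv1$. Then $\|U\|^2\le\mathcal D$, and the identity bounds the $L^2$ norm of $f$ by $(1+\kappa+B\Theta)\mathcal D^{1/2}$. Moreover, $|f|\ge\|f\|/2$ on an interval of length $1/(2B)$. This proves (9).

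**The case $\kappa>B^8$.** Here we force dissipation by short interruptions. Let $\alpha=0$ on the gaps
$$(jB^{-3}-B^{-4},\,jB^{-3}),\qquad 1\le j<B^3,$$
and let $\alpha=1$ elsewhere. The gaps have total length at most $1/B\le1/(n+1)$.

We may assume $f\ne0$ and normalize so that $\max(\|U\|,\|f\|/\kappa)=1$. As $\kappa\le\Theta\le2\kappa$, it is enough to prove that $\mathcal D>B^{-14}\kappa$. Suppose the contrary, and set
$$Y=y/\kappa,\qquad \psi=(f+g'*U)/\kappa,\qquad w=(f'+g''*U)/\kappa.$$
Then
$$Y=U+\psi,\qquad Y'=-\alpha\kappa Y+\psi',\qquad \psi'=w+g'(0)U/\kappa.$$
We have $\|\psi'\|\le5B$ and $\|w'\|\le5B$. Since $g_0'(0)=0$, we also have $\|\psi'-w\|\le2B^{-3}$.

Consider a maximal interval on which $\alpha=1$, with left endpoint $t_0$. Its length exceeds $1/\kappa$, and on it
$$|Y(t)-e^{-\kappa(t-t_0)}Y(t_0)|\le5B/\kappa\le5B^{-7}.$$
Because $\kappa\int\alpha|Y|^2\le B^{-14}$, some point of $[t_0,t_0+1/\kappa]$ has $|Y|\le B^{-7}$. Hence $Y=O(B^{-7})$ on the whole interval, with an absolute implied constant.

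On a gap, $Y'=\psi'$, and $Y=O(B^{-7})$ at both ends. So the means of $\psi'$ and of $w$ over each gap are $O(B^{-3})$. Every point lies within $B^{-3}$ of a gap and $\|w'\|\le5B$. Thus $w$ and $\psi'$ are $O(B^{-2})$ on $[0,1]$.

Since $\psi(0)=Y(0)$, the functions $\psi$, $Y$ and $U=Y-\psi$ are also $O(B^{-2})$. Finally,
$$\|f\|/\kappa\le\|\psi\|+2B\|U\|=O(B^{-1}).$$
For $B$ large, this contradicts the normalization. ∎

### 4.2 Growth under arbitrary signals

From now on, let
$$A=A_n,\qquad L=n^q,\qquad T=L^2.$$
We treat two regimes:
$$\text{(I)}\quad \rho\le e^{-an};\qquad\qquad \text{(II)}\quad e^{-an}<\rho\le\bar\rho\ \text{ and }\ n\ge n_0.$$
The absolute constants $q$ and $a$, and then $n_0=n_0(\bar\rho)$, are chosen sufficiently large in this order. Constants denoted by $C$ or hidden in $\lesssim$ do not depend on these choices. With $\rho_0=e^{-an_0(1/2)}$, the two regimes cover the ranges in Theorem 4.1.

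Fix a gain $K$ and a number $\delta$ such that
$$\mathrm{rc}(A,b,T,\rho T,K)\ge\delta,\qquad \tau(\rho)^{2n-2}\le\delta\le1.\tag{10}$$
Our goal is to prove $\delta\lesssim\tau(\rho)^{2n-2}$. If $\alpha\in\mathcal G(T,\rho T)$ has period $t$, then (10) gives
$$\operatorname{spr}(\Phi_\alpha(t))\le e^{-\delta t},\qquad |\operatorname{Tr}\Phi_\alpha(t)|\le ne^{-\delta t}.\tag{11}$$

We use complex coordinates in which
$$A=\operatorname{diag}(i\omega_j),\qquad b=(1,\dots,1)^T,\qquad K^Tx=\sum_jr_jx_j,$$
and we give $\mathbf C^n$ the maximum norm. The function $g(t)=\sum_jr_je^{i\omega_jt}$ is real, so $r_{n+1-j}=\bar r_j$. We have $e^A=\pm\mathrm{Id}$, and the coordinate projections are
$$P_j=e_je_j^T=\int_0^1e^{-i\omega_j\theta}e^{\theta A}\,d\theta.\tag{12}$$

Put $Q=bK^T$ and $A_K=A-Q$. Let $z_1,\dots,z_n$ be the eigenvalues of $A_K$, and let $\lambda=-\max_k\Re z_k$. Taking $\alpha\equiv1$ shows that $\lambda\ge\delta$. In particular,
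$$\kappa=g(0)=K^Tb=-\operatorname{Tr}A_K>0.$$
If $D$ and $D_K$ are the characteristic polynomials of $A$ and $A_K$, then
$$G(z):=K^T(z-A)^{-1}b=\sum_j\frac{r_j}{z-i\omega_j}=\frac{D_K(z)}{D(z)}-1,\qquad r_j=\frac{D_K(i\omega_j)}{D'(i\omega_j)}\ne0.\tag{13}$$

Finally, define the growth rate under all signals, persistently exciting or not:
$$\xi=\lim_{t\to\infty}\frac1t\log\sup_\alpha\|\Phi_\alpha(t)\|\ge0.$$
By submultiplicativity, this limit is also the infimum over $t>0$. The next two lemmas bound $\lambda$ and $\xi$ in terms of each other.

**Lemma 4.3.** *One has $\lambda\le300(\xi/n+\sqrt n)$.*

*Proof.* Suppose first that $n\ge3$. If $1+G(z)\in(-\infty,0]$, then $z$ is an eigenvalue of $A-\beta Q$ with $\beta=-1/G(z)\in(0,1]$, and so $\Re z\le\xi$. Thus $\sqrt{1+G}$ maps the half-plane $\Re z>\xi$ into the right half-plane. For real $z>\xi$, the Schwarz–Pick lemma gives
$$\frac2{z-\xi}\ge\frac{D'(z)}{D(z)}-\frac{D_K'(z)}{D_K(z)}\ge\frac{nz}{z^2+\pi^2n^2}-\frac n{z+\lambda}.$$
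At $z=10\xi+10\pi n^{3/2}$ this yields
$$\frac\lambda{z+\lambda}\le\frac{20}{9n}+\frac1{100n}\le\frac9{4n}.$$
As $n\ge3$, we get $\lambda\le9z/n$, which implies the claim.

Now let $n=2$. We may assume $\lambda\ge200$ and $|z_1|\ge|z_2|$. Set $m=1/(2|z_1|)$ and $\theta=100/\lambda\le1/2$. Then $e^{mA_K}=c_0\mathrm{Id}+c_1A_K$, where
$$|c_1|=\Big|\int_0^me^{z_1t+z_2(m-t)}dt\Big|\ge(2-\sqrt e)m\ge m/3.$$
The identity $\det(A_K-A)=0$ gives $\operatorname{Tr}(AA_K)=-\pi^2-z_1z_2$, with $z_1z_2>0$. Since $e^{\theta A}=\cos(\pi\theta)\mathrm{Id}+\pi^{-1}\sin(\pi\theta)A$, we obtain
$$|\operatorname{Tr}(e^{\theta A}e^{mA_K})|\ge\frac{2\theta}\pi\cdot\frac\lambda6-2>8.$$
Hence $e^{\xi(\theta+m)}>4$. As $\theta+m\le101/\lambda$, it follows that $\lambda\le101\xi$. ∎

**Lemma 4.4.** *Let $\beta$ be a $1$-periodic signal with mean $\rho_1$, and let $H=\Phi_\beta(1)$. Let $N\in\mathbf N$ and $S=L+N+4$ satisfy*
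$$\rho_1\frac NS\Big(1-\frac ST\Big)\ge\rho.\tag{14}$$
*Then*
$$\xi\le\frac NL\log\frac1{\operatorname{spr}(H)}+\frac{Cn^2\log(2/\rho)}L.$$

*Proof.* Call *connector* a signal that equals $0$ for a time at most $1$, then $1$ for an arbitrary time, and then $0$ for a time at most $1$. Given any signal $\alpha$ on $[0,L]$, form a periodic signal whose period consists of $\alpha$, a connector, $N$ periods of $\beta$, and a second connector.

Its mean is at least $\rho'=\rho_1N/S$. In each period it differs from $1$ on a set of measure at most $S$. Splitting an interval of length $T$ into full periods and a remainder, we see that the integral over it is at least $\rho'(T-S)\ge\rho T$. By (11),
$$|\operatorname{Tr}(Y'H^NY\Phi_\alpha(L))|\le n\tag{15}$$
for all $Y,Y'$ of the form $e^{\theta A}e^{mA_K}e^{\theta'A}$, with $\theta,\theta'\in[0,1]$ and $m\ge0$. By bilinearity, (15) extends to the closed complex absolutely convex hull $\mathcal B$ of these matrices.

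By (12) and the formula $(\mathrm{Id}-A_K)^{-1}=\int_0^\infty e^{-m}e^{mA_K}dm$, the set $\mathcal B$ contains $P_j$ and $P_j(\mathrm{Id}-A_K)^{-1}P_l$. For $j\ne l$, the inversion formula for rank-one perturbations and (13) give
$$\big|((\mathrm{Id}-A_K)^{-1})_{jl}\big|=\frac{|D(1)|}{|1-i\omega_j|\,|1-i\omega_l|\,|D'(i\omega_l)|}\prod_{k=1}^n\frac{|i\omega_l-z_k|}{|1-z_k|}.$$
The first factor is at least $(2\pi n)^{-n}$. Each factor of the product is at least $\delta/(4n)$, because $|i\omega_l-z_k|\ge\delta$ and $|1-z_k|\le|i\omega_l-z_k|+\pi n$.

Thus $\mathcal B$ contains $\vartheta\,e_je_l^T$ for all $j,l$, where $\vartheta=(\delta/(8\pi n^2))^n$. By (15), the product of any entry of $H^N$ and any entry of $\Phi_\alpha(L)$ has modulus at most $n/\vartheta^2$. Taking the supremum over $\alpha$, we get
$$e^{\xi L}\operatorname{spr}(H)^N\le n^3/\vartheta^2.$$
The lemma follows, since $\delta\ge(\rho/2)^{2n}$. ∎

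A bound on $\xi$ restricts the gain through the following norm. For $s>\xi$, set
$$|x|_s=\sup_{\alpha,\ t\ge0}e^{-st}\|\Phi_\alpha(t)x\|,$$
and use the same symbol for the induced matrix norm. Let
$$\nu_s(Y)=\inf_{t>0}\frac{|\mathrm{Id}+tY|_s-1}t$$
be the associated logarithmic norm. It is subadditive, and it is the least $\nu$ such that $|e^{tY}|_s\le e^{\nu t}$ for all $t\ge0$ (see [9]).

**Lemma 4.5.** *Let $s>\xi$ and $\eta=s+\nu_s(-A)$.*

1. *$|\Phi_\alpha(t)|_s\le e^{st}$ for all signals $\alpha$ and all $t\ge0$. Moreover, $|e^{\theta A}|_s\le e^s$ for all $\theta\in\mathbf R$, $|P_j|_s\le e^s$, and $|A|_s\le\pi n^2e^s$.*
2. *$|Y_{jj}|\le e^s|Y|_s$ for every matrix $Y$.*
3. *$|e^{-tQ}|_s\le e^{\eta t}$ for $t\ge0$, $|Q|_s\le8(\kappa+\eta)$, and $|r_j|\le8e^s(\kappa+\eta)$.*

*Proof.* The first bound in point 1 follows by concatenating signals. The others follow from $e^A=\pm\mathrm{Id}$, from (12), and from $A=\sum_j i\omega_jP_j$. Point 2 holds because $Y_{jj}$ is an eigenvalue of $P_jY$.

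For point 3, note that $\eta\ge s>0$ and $\nu_s(-Q)\le\nu_s(A_K)+\nu_s(-A)\le\eta$. Since $Q^2=\kappa Q$,
$$e^{-tQ}=\mathrm{Id}-\frac{1-e^{-\kappa t}}\kappa\,Q.$$
At $t=1/(\kappa+\eta)$ this gives $t|Q|_s/2\le1+e$. Finally, $r_j=Q_{jj}$. ∎

### 4.3 Approximate passivity of the gain

Set $\ell=(1+1/n)^3\rho$. Then $\ell<1$ in both regimes, and $\pi n\ell\le1$ in regime (I).

**Proposition 4.6.** *Under (10), the kernel $g$ satisfies hypothesis (7) on $[0,\ell]$ in both regimes. In regime (II), moreover, $\xi<1/n$.*

*Proof.* **Regime (I).** Apply Lemma 4.4 with $\beta\equiv1$ and $N=\lfloor L/300\rfloor$. Condition (14) holds for $q$ and $a$ large, and $\operatorname{spr}(H)=e^{-\lambda}$. By Lemma 4.3,
$$\xi\le\xi/2+\sqrt n+\tfrac18\log(2/\rho).$$
Lemma 4.5 with $s=\xi+1$ now gives
$$|r_j|\le Cn^2e^{2\xi}(1+\kappa)\le Cn^2e^{4\sqrt n}\rho^{-1/2}(1+\kappa).$$
Take $g_0\equiv\kappa$. The left-hand sides of (7) are at most
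$$\pi n\ell\sum_j|r_j|\le Cn^4e^{4\sqrt n}\rho^{1/2}(1+\kappa).$$
Since $\rho\le e^{-an}$, this is at most $n^{-p}\Theta$ for $a$ large.

**Regime (II).** We first show that $\xi$ is very small, and then that the $r_j$ are close to non-negative numbers.

*Step 1: a rough bound on $\xi$.* Let $\rho_1=(1+\bar\rho)/2$. Choose an integer $\chi$, depending only on $\bar\rho$, with $\rho_1\chi/(\chi+1)>\bar\rho$, and put $N=\chi L$. For $n\ge n_0$, condition (14) holds for every mean at least $\rho_1$. Since $\log(2/\rho)\le an+1$, Lemma 4.4 becomes
$$\xi\le\chi\log\frac1{\operatorname{spr}(H)}+\frac{n^4}{2L}.\tag{16}$$
Taking $\beta\equiv1$ and using Lemma 4.3, we get $\xi\le C\chi\sqrt n$ for $n\ge n_0$.

*Step 2: an improved bound on $\xi$.* Now let $\beta$ be the $1$-periodic signal equal to $1$ on $[0,\rho_1]$ and to $0$ on $(\rho_1,1)$. Take $s=\xi+1$. Let $u_l$ be the effective input along $x(t)=\Phi_\beta(t)e_l$. Then
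$$e^{-i\omega_jt}x_j(t)-x_j(0)=\int_0^te^{-i\omega_jt'}u_l(t')\,dt'.\tag{17}$$

Let $j_*$ maximize $|e_j|_s$. For $t\le1$, Lemma 4.5 gives
$$|x_{j_*}(t)|\,|e_{j_*}|_s=|P_{j_*}x(t)|_s\le e^{2s}|e_l|_s.$$
So for $j=j_*$ the integral in (17) is bounded by $2e^{2s}$. Integration by parts and point 3 of Lemma 2.3 yield
$$\Big|\int_0^{\rho_1}fu_l\Big|\le Cn^3e^{2s}\|f\|_{\rho_1}\qquad\text{for all }f\in\mathcal T_n.\tag{18}$$

Put $w=e^{-2\pi it}$. As $t$ ranges over $[0,\rho_1]$, the point $w$ describes a proper arc of the unit circle. There is a monic polynomial $\Psi$, of degree $d\ge1$ depending only on $\rho_1$, with $|\Psi|\le1/2$ on this arc. Indeed, Runge's theorem gives a polynomial $\Psi_0$ with $|1-w\Psi_0(w)|\le1/2$ there, and we take the conjugate reciprocal polynomial of $1-w\Psi_0$.

By (17), the $(j,l)$ entry of $e^{-A}H-\mathrm{Id}$ is $\int_0^{\rho_1}e^{-i\omega_1t}w^{j-1}u_l\,dt$. Write $j-1=k+k'd$ with $0\le k<d$, and replace $w^{j-1}$ by $w^k\Psi(w)^{k'}$. This is a unitriangular operation on the rows, so it preserves the determinant. By (18), the entries of the new row $j$ are bounded by $Cn^3e^{2s}2^{-(j-1)/d}$. Hence
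$$|\det(e^{-A}H-\mathrm{Id})|^{1/n}\le Cn^4e^{2s}2^{-(n-1)/(2d)}\le2^{-n/(4d)}$$
for $n\ge n_0$, where the last inequality uses Step 1.

Thus $e^{-A}H=\pm H$ has an eigenvalue within $2^{-n/(4d)}$ of $1$. Returning to (16), we obtain for $n\ge n_0$
$$\xi<n^4/L=n^{4-q}.$$
In particular $\xi<1/n$.

*Step 3: the coefficients $r_j$.* Take now $s=n^{4-q}$ and $\varepsilon=s^{1/32}$. By the choice of $q$, every quantity $n^C\varepsilon$ below is at most $n^{-p}$. We claim that
$$|r_j-\max(\Re r_j,0)|\lesssim\varepsilon(1+\kappa).\tag{19}$$
This gives (7) with $g_0(t)=\sum_j\max(\Re r_j,0)\cos\omega_jt$, because $r_{n+1-j}=\bar r_j$.

Taylor's formula for $e^{\theta A}$ and point 1 of Lemma 4.5 give
$$|\mathrm{Id}+\theta A|_s-1\lesssim s+\theta^2,\qquad\theta\in\mathbf R.\tag{20}$$
With $\theta=-\sqrt s$ we deduce that $\eta\lesssim\varepsilon^{16}$. If $\kappa\le\varepsilon^8$, then $|r_j|\lesssim\varepsilon^8$ by Lemma 4.5, and (19) holds.

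Suppose that $\kappa>\varepsilon^8$. The projection $\Pi=Q/\kappa$ then satisfies $|\Pi|_s\lesssim1$. In the identity $\mathrm{Id}-\Pi=e^{-t\Pi}-e^{-t}\Pi$, take $t=\varepsilon^{-4}$. Since $\eta t/\kappa\lesssim\varepsilon^4$, point 3 of Lemma 4.5 gives
$$|\mathrm{Id}-\Pi|_s-1\lesssim\varepsilon^4.\tag{21}$$
By point 2 of the same lemma, $|1-r_j/\kappa|-1\lesssim\varepsilon^4$. Hence $|r_j|\lesssim\kappa$ and $-\Re r_j\lesssim\varepsilon^4\kappa$.

It remains to bound $\Im r_j$. Write $D_K-D=\kappa\prod_{l=1}^{n-1}(z-\zeta_l)$. By (13), the $\zeta_l$ lie outside $\sigma(A)$ and are zeros of $G$. The vector $x=(\zeta_l-A)^{-1}b$ satisfies $\Pi x=0$ and $Ax=\zeta_lx-b$. As $\Pi b=b$,
$$(\mathrm{Id}-\Pi)(\mathrm{Id}+\theta A)x=(1+\theta\zeta_l)x.$$
Using (20) and (21) with $\theta=\pm\varepsilon^2$, we find $|\Re\zeta_l|\lesssim\varepsilon^2$.

If some $\zeta_l$ lies within $\varepsilon$ of $i\omega_j$, then $G(\zeta_l)=0$ gives $|r_j|\le\varepsilon\sum_{k\ne j}|r_k|\lesssim\varepsilon\kappa$. Otherwise, consider the formula
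$$r_j=\kappa\,\frac{\prod_{l=1}^{n-1}(\omega_j+i\zeta_l)}{\prod_{k\ne j}(\omega_j-\omega_k)}.$$
Each factor of the numerator has argument within $n^C\varepsilon$ of $\pi\mathbf Z$. In both cases $|\Im r_j|\lesssim\varepsilon\kappa$, which proves (19). ∎

### 4.4 The upper bound and its consequences

*End of the proof of Theorem 4.1.* By Proposition 4.6, Lemma 4.2 applies to $g$. Extend the signal $\alpha$ that it provides by zero on $(\ell,1)$, and then by $1$-periodicity. Its mean is at least $(1+1/n)^2\rho$ and $T$ is an integer, so $\alpha\in\mathcal G(T,\rho T)$. Put
$$M=e^{-A}\Phi_\alpha(1)=\pm\Phi_\alpha(1).$$
By (11), $\operatorname{spr}(M)<1$. We first prove that, for every $j$,
$$|1-M_{jj}|\lesssim1,\qquad \big|((\mathrm{Id}-M)^{-1})_{jj}\big|\lesssim1/\delta.\tag{22}$$

Let $k\ge n\ell$ be an integer and let $\theta\in[\ell-1,\ell]$. Take $k$ periods of $\alpha$, change the length of the last inactive interval from $1-\ell$ to $1-\ell+\theta$, and repeat the result periodically. The starting times $t_j$ of the successive copies of $\alpha|_{[0,\ell]}$ satisfy
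$$t_{j+m}-t_j\le m+\ell\lceil m/k\rceil\le m(1+1/n)+1.$$
Every interval of length $T$ therefore contains at least $(T-4)/(1+1/n)$ complete copies. The integral of the signal over such an interval is at least $(1+1/n)\rho(T-4)$, which is at least $\rho T$ because $T\ge4(n+1)$. By (11),
$$|\operatorname{Tr}(e^{\theta A}M^k)|\le ne^{-\delta(k-1)}.$$
As $\theta$ ranges over an interval of length one, taking Fourier coefficients gives $|(M^k)_{jj}|\le ne^{-\delta(k-1)}$.

In regime (I) this covers every $k\ge1$. In regime (II), the remaining exponents satisfy $k<n$, and Lemma 4.5 with $s=1/n$ gives $|(M^k)_{jj}|\le e$ for them. Summing the Neumann series proves (22).

Next, for any initial condition $x$, formula (17) takes the form $\int_0^\ell e^{-i\omega_lt}u=((M-\mathrm{Id})x)_l$. Since $f=\sum_lr_lx_le^{i\omega_lt}$,
$$-\int_0^\ell\bar uf=\sum_lr_lx_l\,\overline{((\mathrm{Id}-M)x)_l}.\tag{23}$$
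Let $\varphi$ be as in point 4 of Lemma 2.3, and let $j$ maximize $|\varphi_j|$. We use (8) and (23) with two initial conditions.

First take $x=e_j$. Then $\|f\|_\ell=|r_j|$, so
$$|r_j|^2/\Theta\lesssim|r_j|\,|1-M_{jj}|.$$
By (22), it follows that $|r_j|\lesssim\Theta$.

Then take $x=(\mathrm{Id}-M)^{-1}e_j$. This gives
$$\Theta\|U\|_\ell^2\lesssim|r_j|\,|x_j|\lesssim\Theta/\delta.$$
For this trajectory, $\int_0^\ell\varphi u=-\varphi_j$. Integration by parts and point 3 of Lemma 2.3 give $|\varphi_j|\lesssim\|U\|_\ell$. Consequently, using (4),
$$\delta\lesssim|\varphi_j|^{-2}\lesssim\tau(\ell)^{2n-2}\le e^{12}\tau(\rho)^{2n-2}.$$

We have shown that (10) implies $\delta\le n^{C_1}\tau(\rho)^{2n-2}$ for an absolute constant $C_1>0$. For $a$ and $n_0$ large, this bound is less than $1$ in both regimes. If some gain had a larger rate, we could choose $\delta$ in (10) above the bound, a contradiction. Hence
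$$\mathrm{RC}(A_n,T,\rho T)\le n^{C_1}\tau(\rho)^{2n-2}.$$
By (3), the theorem holds with $C_*=C_1+2q$. ∎

Recall that $\rho_n^*$ is the infimum of the thresholds above which $\mathrm{RC}(A,T,\rho T)=+\infty$ for all $T>0$ and all controllable pairs of dimension $n$.

**Corollary 4.7.** *There are absolute constants $c,C,\rho_0>0$ such that the following hold.*

1. *For all $n\ge2$ and $0<\rho\le\rho_0$,*
$$(c\rho)^{2n-2}\le\mathrm{SM}_n(\rho)\le(C\rho)^{2n-2}.$$
2. *For every $\rho\in(0,1)$, $\limsup_{n\to\infty}\mathrm{SM}_n(\rho)^{1/n}\le\tan^2(\pi\rho/4)$. In particular, $\rho_n^*\to1$.*
3. *For $(n,\rho)$ as in Theorem 4.1 and every $T>0$, the controllable pair*
$$\Big(T^{-1}\big(n^{2q}A_n+n^{C_*}\tau(\rho)^{2n-2}\,\mathrm{Id}\big),\ b\Big)$$
*has no $(T,\rho T)$-stabilizer.*

*Proof.* Points 1 and 2 follow from Theorems 3.2 and 4.1, since $\tau(\rho)\le\rho$ and $n^{C_*}\le C^{2n-2}$. Point 3 follows from Theorem 4.1 and (3). ∎

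## 5. Open problems

The results above suggest three further questions.

**Open problem 1.** Does $\mathrm{SM}_n(\rho)^{1/n}$ converge to $\tan^2(\pi\rho/4)$ for every $\rho\in(0,1)$? Theorem 4.1 establishes this exponential rate for one family of equally spaced spectra. For general spectra, Theorem 3.2 matches it only up to an absolute factor in the base.

**Open problem 2.** What is the order of $1-\rho_n^*$, and how does the margin behave when $\rho\to1$ together with $n\to\infty$? Our argument keeps $\bar\rho$ fixed.

**Open problem 3.** Does the exponent $2n-2$ persist for dynamic time-invariant linear controllers of arbitrary order? Our proof recovers the coordinate projections from the periodic free motion through (12), and this does not extend to the states of a controller.
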